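# Ordering Frequent Sets Within a Constant Factor of the Optimal Maximum Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large collection of frequent sets can be summarized by a few of its members, if the frequency of every set is estimated by that of its most frequent chosen superset. The pattern ordering problem of Mielikäinen and Mannila asks for a single ordering in which all prefixes are good summaries. Their greedy method guarantees a large decrease of the average error, but not a small remaining error. We consider the maximum error, absolute or relative. Given the closed frequent sets and their frequencies, we find in polynomial time at most $k$ sets whose error is at most 3 times that of the best $k$ sets, and an ordering in which every prefix is within a factor 12 of the best subcollection of its size. The results hold for all pattern collections with supermodular frequencies, and for this class the factor 3 is optimal unless P = NP. For frequent sets themselves we prove a lower bound of 2. We also show that for the average error no ordering has a constant-factor guarantee.

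## 1 Introduction

The output of a frequent set mining algorithm is often too large to be read. Much of it is redundant, since a set frequently has a superset with almost the same frequency. One can therefore keep a small subcollection, and estimate each frequency by the largest frequency of a superset that was kept.

It is seldom clear in advance how many patterns should be kept. Mielikäinen and Mannila [1] proposed to order the patterns, so that the user can stop anywhere and have almost the best summary of that length. They studied the average and the maximum error of the estimates. For the average error they showed that every prefix of the greedy ordering achieves a fraction $1-1/e$ of the best possible *decrease* of the error. For the maximum error they showed NP-hardness.

A guarantee on the decrease is weakest when good summaries exist. If the best $k$ patterns remove 99.9% of the error, it promises to remove about 63%. What the user needs is that the *remaining* error of every prefix is close to the optimum.

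In this paper we show that this can be achieved for the maximum error. Our algorithms take an explicitly listed pattern collection whose frequencies satisfy a supermodularity condition. The frequent sets and the closed frequent sets of any data set satisfy it. The results are the following.

- For any $k$, we find in polynomial time at most $k$ patterns whose maximum error is at most 3 times the optimum for $k$ patterns (Theorem 1).
- We find in polynomial time one ordering in which every prefix is within a factor 12 of the optimum for its length (Theorem 2).
- Unless P = NP, the factor 3 cannot be improved for supermodular collections in general (Theorem 5), and no factor below 2 is possible for frequent sets (Theorem 4).
- For the average error of frequent sets, no ordering achieves a constant factor, whatever time is spent on finding it (Theorem 6).

To our knowledge, the first two are the first constant-factor guarantees for these problems. Earlier techniques lose either a logarithmic factor in the number of patterns or an iterated-logarithm factor in the error.

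Section 2 reviews the setting and earlier work. Section 3 presents the algorithms and their analysis, and Section 4 applies them to frequent sets. Section 5 gives the remaining lower bounds, and Section 6 concludes.

## 2 Background and Related Work

A *pattern collection* is a finite nonempty set $\mathcal P$ with a partial order $\preceq$ and a frequency function $fr:\mathcal P\to[\sigma,1]$, where $\sigma>0$ is a threshold. If $p\preceq q$, then $q$ is a *superpattern* of $p$, so each pattern is its own superpattern. Frequencies are antimonotone: $p\preceq q$ implies $fr(p)\ge fr(q)$.

In the main example the data set is a sequence of subsets of a set $R$, called rows. The frequency of $X\subseteq R$ is the fraction of rows containing $X$, and $\mathcal P$ consists of the *frequent sets*, those with frequency at least $\sigma$, ordered by inclusion. The closure $cl(X)$ of a frequent set is the intersection of the rows containing it, and $X$ is *closed* if $X=cl(X)$.

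The closed frequent sets determine the frequencies of all frequent sets [3]. Smaller representations are possible if a bounded error is accepted. Condensed pattern bases [4] and $\Delta$-covers [5] bound the absolute error, and $\delta$-covers [6,7] bound the relative error. (The latter also admit representatives slightly below the threshold. We follow [1,2] and choose from $\mathcal P$.) Finding a smallest representation with a given error is a set cover problem. The greedy method solves it with $O(\log|\mathcal P|)$ times the optimal number of patterns [6], which gives no bound on the error when the number of patterns is fixed.

For a fixed number of patterns, the guarantees of [1,2] and of Afrati et al. [8] come from maximizing a submodular function. Bienkowski et al. [9] recently showed that such functions always have orderings with ratio 1.373, improving on $e/(e-1)$ when running time is unrestricted. These results concern the decrease of the error.

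Minimizing the maximum absolute error can also be viewed as an *asymmetric $k$-center problem*. Add a pattern of frequency zero above all others, which must then be one of the centers. Let the distance from $q$ to $p$ be $fr(p)-fr(q)$ if $p\preceq q$, and infinite otherwise. The algorithms of Panigrahy and Vishwanathan [10] and of Archer [11] then give factors $O(\log^*|\mathcal P|)$ and $O(\log^*k)$. Chuzhoy et al. [12] showed that on $n$ points a factor $\log^*n-O(1)$ cannot be achieved unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\log\log n})$. Their instances are layered, so they are pattern collections with frequencies proportional to the layer number. A constant factor therefore has to use more than antimonotonicity.

We borrow three general techniques. Our rounding is a derandomization, in the manner of Raghavan [13], of randomized rounding with alterations [14]. The passage from subsets to an ordering is the doubling and nesting method developed for incremental medians [15,16]. Theorem 5 adapts the layered construction of [12]. The main new ingredient is Lemma 2, which shows that supermodularity pays for all the alterations when the patterns are processed by decreasing frequency.

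## 3 Pattern Ordering and Maximum Error

A subcollection $\mathcal S\subseteq\mathcal P$ gives the frequency estimates
$$\psi(p,\mathcal S)=\max\big(\{fr(q): q\in\mathcal S,\ p\preceq q\}\cup\{0\}\big).$$
To treat absolute and relative errors together, we fix a *scale*, which is a positive antimonotone function $t$ on $\mathcal P$. The *loss* of $\mathcal S$ is
$$\ell(\mathcal S)=\max_{p\in\mathcal P}\frac{fr(p)-\psi(p,\mathcal S)}{t(p)}.$$
The scale $t=1$ gives the maximum absolute error, and $t=fr$ gives the maximum relative error. Adding patterns never increases the loss. Let $\ell_k^*$ be the smallest loss of a subcollection of at most $k$ patterns. For a factor $c\ge1$, the problem is the following.

**Input:** A pattern collection $\mathcal P$ of size $n$, listed together with its order, its rational frequencies and a rational scale.

**Output:** An ordering $p_1,\dots,p_n$ of $\mathcal P$ such that $\ell(\{p_1,\dots,p_k\})\le c\,\ell_k^*$ for all $1\le k\le n$.

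We call $\mathcal P$ *supermodular* if the following holds. Whenever $p\preceq q$, $p\preceq q'$ and $fr(q)+fr(q')-fr(p)\ge\sigma$, the patterns $q$ and $q'$ have a common superpattern $z\in\mathcal P$ with
$$fr(z)\ge fr(q)+fr(q')-fr(p).\tag{1}$$

We first consider a single error bound $\epsilon\ge0$. Let
$$B(p)=\{q\in\mathcal P: p\preceq q,\ fr(p)-fr(q)\le\epsilon\,t(p)\}.$$
Then $\ell(\mathcal S)\le\epsilon$ if and only if $\mathcal S$ intersects $B(p)$ for every $p$ with $fr(p)>\epsilon\,t(p)$. For $x\in[0,1]^{\mathcal P}$ and $\mathcal A\subseteq\mathcal P$, write $x(\mathcal A)=\sum_{p\in\mathcal A}x_p$. We call $x$ a *fractional $\epsilon$-cover* if
$$x(B(p))\ge1\quad\text{for all $p$ with }fr(p)>\epsilon\,t(p).\tag{2}$$
An optimal fractional $\epsilon$-cover, one that minimizes $x(\mathcal P)$, can be found in polynomial time by linear programming. If $\epsilon\ge\ell_k^*$, it satisfies $x(\mathcal P)\le k$.

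The following algorithm rounds $x$. It maintains a weight $w(p)$ for each pattern, and $W(z)=\sum_{p\preceq z}w(p)$ denotes the current total weight below $z$.

SWEEP($\mathcal P,x$)

```
1  sort P as z_1, ..., z_n so that fr(z_1) ≥ ... ≥ fr(z_n)
2  S ← ∅;  w(p) ← x_p / 2 for all p in P
3  for i ← 1 to n
4      do w(p) ← w(p) / (1 − x_{z_i} / 2) for all p ⪯ z_i
5         for j ← i downto 1
6             do if W(z_j) ≥ 1
7                   then S ← S ∪ {z_j};  w(p) ← 0 for all p ⪯ z_j
8  return S
```

We say that round $i$ *scans* $z_i$. Lines 5–7 never increase a weight, so at the end of every round
$$W(z)<1\quad\text{for all scanned patterns }z.\tag{3}$$
The algorithm makes $O(n^3)$ arithmetic operations on rationals of polynomial length.

The weights can be thought of as money. Each pattern $p$ keeps half of $x_p$, and the other half pays for the growth of the weights below $p$ when $p$ is scanned. A scanned pattern is bought as soon as its subpatterns together can afford it. The first lemma shows that the budget is never exceeded.

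**Lemma 1.** *For every $x\in[0,1]^{\mathcal P}$, the output of SWEEP satisfies $|\mathcal S|\le x(\mathcal P)$.*

*Proof.* Consider the quantity
$$\Phi=|\mathcal S|+\sum_{p\in\mathcal P}w(p)+\sum_{z\text{ not yet scanned}}x_z/2 .$$
Initially $\Phi=x(\mathcal P)$, and always $\Phi\ge|\mathcal S|$. We show that no round increases $\Phi$.

In round $i$, let $a=x_{z_i}/2$ and let $C$ be the value of $W(z_i)$ after line 4. Before that line the value was $(1-a)C$. Thus the second term of $\Phi$ grows by $aC$ and the third drops by $a$, a net change of $a(C-1)$. If $C<1$, this is not positive. If $C\ge1$, then $z_i$ is tested first and is chosen, which changes $\Phi$ by a further $1-C$. The total change is then $-(1-a)(C-1)\le0$. Every other choice of a pattern $z_j$ changes $\Phi$ by $1-W(z_j)\le0$. □

The second lemma shows that the money always suffices to buy a superpattern before the scanned frequencies have become too low.

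**Lemma 2.** *If $\mathcal P$ is supermodular and $x$ is a fractional $\epsilon$-cover, then the output of SWEEP satisfies $\ell(\mathcal S)\le3\epsilon$.*

*Proof.* Fix $p\in\mathcal P$ and let $r=\epsilon\,t(p)$. We must show that $fr(p)-\psi(p,\mathcal S)\le3r$, so we may assume that $fr(p)>3r$. For $j=1,2,3$, let
$$U_j=\{q\in\mathcal P:p\preceq q,\ fr(q)\ge fr(p)-jr\}.$$
Thus $U_1=B(p)$, and it suffices to show that $\mathcal S$ intersects $U_3$.

The scale is antimonotone, so $\epsilon\,t(q)\le r$ for all $q\succeq p$. Hence $q\in U_1$ implies $B(q)\subseteq U_2$. Also, every $q\in U_2$ has $fr(q)>r\ge\epsilon\,t(q)$, and therefore
$$B(q)\subseteq U_3\quad\text{and}\quad x(B(q))\ge1\qquad\text{for all }q\in U_2.\tag{4}$$

Consider the end of the round after which exactly the patterns of frequency at least $fr(p)-3r$ have been scanned. Suppose that $\mathcal S\cap U_3=\emptyset$ at this moment. We derive a contradiction with (3).

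For $q\in U_3$, let $V(q)=\{z\in U_3:q\preceq z\}$. These are exactly the scanned superpatterns of $q$. None of them has been chosen, so line 7 has never been applied to $q$, and
$$w(q)=\frac{x_q}{2}\,Q(q),\qquad\text{where}\quad Q(q)=\prod_{z\in V(q)}\frac1{1-x_z/2}.$$
Let $m(q)=x(V(q))$. From $1/(1-y)\ge e^y$ and from (4) we get
$$Q(q)\ge e^{m(q)/2}\quad\text{and}\quad m(q)\ge1\qquad\text{for all }q\in U_2.\tag{5}$$

Suppose first that $fr(p)-2r<\sigma$. Let $z\succeq p$ be a maximal element of $\mathcal P$. Then $z\in U_2$ and $B(z)=V(z)=\{z\}$. By (4) we have $x_z=1$, so $w(z)=1$. This contradicts (3).

From now on, let $fr(p)-2r\ge\sigma$. Among the patterns that minimize $Q$ over $B(p)$, let $q_0$ be a maximal one. Since $Q$ is antimonotone, $q_0$ is a maximal element of $B(p)$. Write $\alpha=x_{q_0}$, $m_0=m(q_0)$ and $Q_0=Q(q_0)$.

We claim that
$$Q_0\ge2.\tag{6}$$
Let $q_1$ be a maximal element of $B(q_0)$, and let $\beta=x_{q_1}$. The sets $B(q_0)\setminus\{q_1\}$ and $B(q_1)\setminus\{q_1\}$ are disjoint by maximality. Both $q_0$ and $q_1$ belong to $U_2$. By (4), each of the two sets is contained in $V(q_0)$ and has $x$-value at least $1-\beta$. Keeping the factor of $q_1$ separate, we obtain
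$$Q_0\ge\frac{e^{1-\beta}}{1-\beta/2}\ge\frac{2-\beta}{1-\beta/2}=2 .$$

We now average $W$ over $V(q_0)$, using the weights $x$. Let
$$A=\sum_{z\in V(q_0)}x_zW(z).$$
By (3) and $m_0\ge1$, we have $A<m_0$. On the other hand, exchanging the order of summation gives
$$A\ge\sum_{q\in B(p)\cup B(q_0)}\frac{x_q}{2}\,Q(q)\;x\big(V(q)\cap V(q_0)\big).$$
By the maximality of $q_0$, the sets $B(p)$ and $B(q_0)$ have only $q_0$ in common. The terms of the sum thus fall into three groups.

1. The term $q=q_0$ equals $\alpha Q_0m_0/2$, which is at least $\alpha m_0$ by (6).

2. Let $q\in B(p)\setminus\{q_0\}$. Then $fr(q)+fr(q_0)-fr(p)\ge fr(p)-2r\ge\sigma$. By (1), $q$ and $q_0$ have a common superpattern $z\in U_2$, so $x(V(q)\cap V(q_0))\ge m(z)\ge1$. Also $Q(q)\ge Q_0\ge e^{m_0/2}$. The values $x_q$ in this group sum to at least $1-\alpha$, so the group contributes at least $(1-\alpha)e^{m_0/2}/2$.

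3. Let $q\in B(q_0)\setminus\{q_0\}$. Then $q\in U_2$ and $V(q)\subseteq V(q_0)$. By (5), $x(V(q)\cap V(q_0))\ge1$ and $Q(q)\ge e^{1/2}$. The values $x_q$ again sum to at least $1-\alpha$, so the group contributes at least $(1-\alpha)e^{1/2}/2$.

Altogether,
$$A\ge\alpha m_0+(1-\alpha)\,\frac{e^{m_0/2}+e^{1/2}}2 .$$
The convex function $e^{m/2}-2m$ is smallest when $e^{m/2}=4$, where its value is $4-4\ln4>-1.55$. Since $e^{1/2}>1.64$, we have $e^{m_0/2}+e^{1/2}\ge2m_0$. Hence $A\ge m_0$, a contradiction. □

**Theorem 1.** *Given a supermodular pattern collection, a scale and an integer $k\ge0$, one can find in deterministic polynomial time a subcollection $\mathcal S$ with $|\mathcal S|\le k$ and $\ell(\mathcal S)\le3\ell_k^*$.*

*Proof.* The loss of every subcollection belongs to the set
$$\Lambda=\Big\{\frac{fr(p)}{t(p)}:p\in\mathcal P\Big\}\cup\Big\{\frac{fr(p)-fr(q)}{t(p)}:p\preceq q\Big\},$$
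which has $O(n^2)$ elements. Find the smallest $\epsilon\in\Lambda$ that has a fractional $\epsilon$-cover $x$ with $x(\mathcal P)\le k$. Then $\epsilon\le\ell_k^*$, and Lemmas 1 and 2 apply to SWEEP($\mathcal P,x$). □

The solutions for different values of $k$ need not be nested, but one solution can be moved inside another. For $\mathcal S,\mathcal T\subseteq\mathcal P$, form $\mathrm{lift}(\mathcal S,\mathcal T)$ by replacing each $q\in\mathcal S$ with a most frequent superpattern of $q$ in $\mathcal T$, and dropping $q$ if there is none. The result is a subset of $\mathcal T$ of size at most $|\mathcal S|$.

**Lemma 3.** *In every pattern collection, $\ell(\mathrm{lift}(\mathcal S,\mathcal T))\le\ell(\mathcal S)+\ell(\mathcal T)$.*

*Proof.* If $p$ has no superpattern in $\mathcal S$, then $fr(p)\le\ell(\mathcal S)\,t(p)$, so even the estimate zero suffices. Otherwise, let $q$ be a most frequent superpattern of $p$ in $\mathcal S$. Then
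$$\psi(p,\mathrm{lift}(\mathcal S,\mathcal T))\ge\psi(q,\mathcal T)\ge fr(q)-\ell(\mathcal T)\,t(q)\ge fr(p)-\big(\ell(\mathcal S)+\ell(\mathcal T)\big)\,t(p),$$
where the last step uses $t(q)\le t(p)$. □

Let $\epsilon_0=0$, let $\epsilon_1$ be the smallest positive element of $\Lambda$, and let $\epsilon_j=2^{j-1}\epsilon_1$ for $j\ge2$. Let $h$ be the first index with $\epsilon_h\ge\max\Lambda$. This index is polynomial in the length of the input.

ORDER-BY-ERROR($\mathcal P,t$)

```
1  T_{-1} ← P
2  for j ← 0 to h
3      do x ← an optimal fractional ε_j-cover
4         S_j ← SWEEP(P, x)
5         T_j ← lift(S_j, T_{j-1})
6  return the patterns of T_h, T_{h-1} \ T_h, ..., T_{-1} \ T_0, in this order
```

The order within each group is arbitrary.

**Theorem 2.** *For every supermodular pattern collection and every scale, ORDER-BY-ERROR runs in polynomial time, and its output satisfies*
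$$\ell(\{p_1,\dots,p_k\})\le12\,\ell_k^*\qquad\text{for all }1\le k\le n.$$

*Proof.* There are polynomially many iterations, and each takes polynomial time. Since $\ell(\mathcal P)=0$, Lemmas 2 and 3 give
$$\ell(\mathcal T_j)\le3(\epsilon_0+\dots+\epsilon_j)\le6\epsilon_j.$$

Fix $k$, and let $j$ be the first index with $\epsilon_j\ge\ell_k^*$. If $j\le1$, then $\epsilon_j=\ell_k^*$, because $\ell_k^*\in\Lambda$. If $j\ge2$, then $\epsilon_j=2\epsilon_{j-1}<2\ell_k^*$.

By Lemma 1, $|\mathcal T_j|\le|\mathcal S_j|\le k$. As $\mathcal T_j$ forms a prefix of the ordering, it is contained in $\{p_1,\dots,p_k\}$. The loss of this prefix is therefore at most $6\epsilon_j\le12\ell_k^*$. □

If running time is ignored, $\mathcal S_j$ can be a smallest subcollection with loss at most $\epsilon_j$. The same proof then shows that every pattern collection, supermodular or not, has an ordering with factor 4.

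## 4 Case Study: Frequent Sets

For frequent sets, supermodularity is the union bound. Moreover, the algorithms need to see only the closed sets, which can be exponentially fewer than the frequent ones.

**Theorem 3.** *Let $\mathcal P$ be the collection of frequent sets of a data set, and let the loss be the maximum absolute or the maximum relative error over $\mathcal P$. Given the closed frequent sets and their frequencies, one can find in polynomial time*

1. *for any $k$, at most $k$ sets with loss at most $3\ell_k^*$, and*
2. *an ordering of the closed frequent sets in which every prefix of length $k$ has loss at most $12\ell_k^*$.*

*Proof.* Let $X\subseteq Y$ and $X\subseteq Y'$. A row that contains $X$ but not $Y\cup Y'$ fails to contain $Y$ or fails to contain $Y'$. Hence
$$fr(X)-fr(Y\cup Y')\le\big(fr(X)-fr(Y)\big)+\big(fr(X)-fr(Y')\big).$$
If $fr(Y)+fr(Y')-fr(X)\ge\sigma$, then $Y\cup Y'$ is frequent, and $z=cl(Y\cup Y')$ satisfies (1). So both the frequent sets and the closed frequent sets are supermodular.

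It remains to compare the losses in the two collections, as is done in [1]. Replacing the members of a subcollection by their closures does not increase the loss. For closed $Y$, we have $X\subseteq Y$ if and only if $cl(X)\subseteq Y$. Also $fr(X)=fr(cl(X))$. Therefore a subcollection of closed sets makes the same error on $X$ as on $cl(X)$. Its loss is thus the same in both collections, and so is $\ell_k^*$. Now apply Theorems 1 and 2 to the closed frequent sets. □

The same union bound works in any finite pattern language that is closed under conjunction. For example, Theorems 1 and 2 apply to the frequent boxes over discretized numerical attributes.

Some loss in accuracy is unavoidable. The following is a gap version of the NP-hardness result in [1].

**Theorem 4.** *Unless P = NP, there is no constant $c<2$ for which a polynomial-time algorithm, given all frequent sets with their frequencies and an integer $k$, finds at most $k$ of them with maximum absolute error at most $c\,\ell_k^*$.*

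*Proof.* Vertex cover is NP-complete in simple graphs of maximum degree three [17]. Take such a graph with $m\ge4$ vertices. Let $R$ be its edge set, let the data have one row for each vertex, consisting of the incident edges, and let $\sigma=1/m$. There are at most $8m$ frequent sets. The empty set has frequency 1, the singletons have frequency $2/m$, and the others have frequency $1/m$.

If there is a vertex cover of size at most $k-1$, then its rows together with $\emptyset$ have loss at most $1/m$.

Conversely, let $|\mathcal S|\le k$ and $\ell(\mathcal S)<2/m$. Then $\emptyset\in\mathcal S$, since otherwise its error would be at least $1-2/m\ge2/m$. Every edge belongs to a member of $\mathcal S$, and every nonempty member is contained in a row. Choosing one such row for each nonempty member gives a vertex cover of size at most $k-1$. A factor $c<2$ would thus decide vertex cover. □

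## 5 Lower Bounds: Supermodular Collections and Average Error

We first show that Theorem 1 is optimal under its hypothesis. We use the following result of Dinur et al. [18], in the form with linearly many edges that results from starting with bounded-occurrence formulas, as in [12].

*For every $\eta>0$ there are an integer $b\ge1$ and a polynomial-time reduction from satisfiability to hypergraphs $(V,E)$ with nonempty edges and $|E|\le b|V|$, with the following property. If the formula is satisfiable, some vertex cover has at most $\eta|V|$ vertices. Otherwise, every vertex cover has at least $(1-\eta)|V|$ vertices.*

**Theorem 5.** *For supermodular pattern collections and the maximum absolute error, it is NP-hard to distinguish between $\ell_k^*\le1/3$ and $\ell_k^*=1$. Hence the factor 3 in Theorem 1 cannot be lowered unless P = NP.*

*Proof.* Apply the reduction with $\eta=1/20$ to get $(V,E)$ and $b$. Apply it to the same formula with $\eta'=1/(20b)$ to get $(V',E')$. Let $k=\lfloor|V||V'|/10\rfloor$ and $\sigma=1/3$. There are four disjoint types of patterns:

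| Pattern | Range | Frequency |
|---|---|---|
| $(a,a')$ | $a\in E,\ a'\in E'$ | $1$ |
| $(a,v')$ | $a\in E,\ v'\in V'$ | $2/3$ |
| $(v,v')$ | $v\in V,\ v'\in V'$ | $1/3$ |
| $(a,\{u',v'\})$ | $a\in E$, distinct $u',v'\in V'$ | $1/3$ |

The order is generated by $(a,a')\preceq(a,v')$ for $v'\in a'$, by $(a,v')\preceq(v,v')$ for $v\in a$, and by $(a,v')\preceq(a,\{u',v'\})$.

The collection is supermodular. Condition (1) is trivial unless $p,q,q'$ are distinct. If they are distinct, then $fr(q)+fr(q')-fr(p)\ge1/3$ forces $p=(a,a')$, $q=(a,u')$ and $q'=(a,v')$. In this case $z=(a,\{u',v'\})$ satisfies (1).

Suppose that the formula is satisfiable, and let $C$ and $C'$ be the two small vertex covers. The subcollection $(E\times C')\cup(C\times V')$ has size at most
$$b|V|\cdot\frac{|V'|}{20b}+\frac{|V|}{20}\cdot|V'|=\frac{|V||V'|}{10}.$$
Every pattern of frequency 1 has a chosen superpattern of frequency $2/3$, and every pattern of frequency $2/3$ has one of frequency $1/3$. Thus $\ell_k^*\le1/3$.

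Suppose that the formula is unsatisfiable, but $|\mathcal S|\le k$ and $\ell(\mathcal S)<1$. Then every $(a,a')$ has a superpattern in $\mathcal S$. Replace each member of the first two types by a superpattern in $V\times V'$. Replace each member $(a,\{u',v'\})$ by $(v,u')$ and $(v,v')$ for some $v\in a$. This gives a set $Z\subseteq V\times V'$ with $|Z|\le|V||V'|/5$ that still contains a superpattern of every $(a,a')$.

Let $Z_{v'}=\{v:(v,v')\in Z\}$. Adding to $Z_{v'}$ one vertex from each edge that it misses gives a vertex cover of $(V,E)$. So $Z_{v'}$ misses at least $\frac{19}{20}|V|-|Z_{v'}|$ edges. Summing over $v'$, there are at least $\frac34|V||V'|$ pairs $(a,v')$ with $a\cap Z_{v'}=\emptyset$.

Since $|E|\le b|V|$, some edge $a$ forms such a pair with at least $3|V'|/(4b)>\eta'|V'|$ vertices $v'$. The other vertices are too few to cover $(V',E')$. Hence some $a'\in E'$ consists only of vertices $v'$ with $a\cap Z_{v'}=\emptyset$. Then $(a,a')$ has no superpattern in $Z$, a contradiction. □

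We turn to the average error $\frac1{|\mathcal P|}\sum_{p}\big(fr(p)-\psi(p,\mathcal S)\big)$. Here the obstacle is not computational, because good summaries of different sizes can be incompatible.

**Theorem 6.** *For every $c$ there are a data set and a threshold such that every ordering of the frequent sets has a prefix whose average error is more than $c$ times that of the best subcollection of the same size.*

*Proof.* Fix a positive integer $u$. Let $I$ be the disjoint union of sets $I_1,I_2$ of size $u^2$ and sets $J_1,J_2$ of size $u$. Put $d=|I|$ and
$$K_0=I_1\cup I_2,\qquad K_1=I_1\cup J_1,\qquad K_2=I_2\cup J_2.$$
Let $R=I\times\mathbb Z_s$, and identify a vector $y\in\mathbb Z_s^I$ with the set $\{(i,y_i):i\in I\}$. For $j=0,1,2$, let
$$\mathcal A_j=\Big\{y\in\mathbb Z_s^I:\sum_{i\in K_j}y_i=0\Big\}.$$
Each of these families has $N=s^{d-1}$ members. Asymptotic notation refers to $s\to\infty$ with $u$ fixed.

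The data has one row for each vector in $\mathcal A_0\cup\mathcal A_1\cup\mathcal A_2$, and $M$ rows equal to $R$. A set is frequent if it occurs in more than $M$ rows. The frequent sets are then exactly the subsets of these vectors, and their frequencies tend to 1 as $M$ grows. Let $g(\mathcal S)$ be the number of frequent sets that are *uncovered*, meaning that they have no superset in $\mathcal S$. Choose $M$ so large that, for every $\mathcal S$, the sum of the errors differs from $g(\mathcal S)$ by at most 1.

An *$i$-facet* is a vector with its $i$th coordinate removed. There are $N$ of them for each $i$. If $i\in K_j$, every $i$-facet lies in a member of $\mathcal A_j$, so all facets are frequent. If $i\notin K_j$, only $N/s$ of the $i$-facets lie in members of $\mathcal A_j$. At most $2^ds^{d-2}=o(N)$ frequent sets are smaller than a facet. Consequently,
$$g(\mathcal A_0)\le(2u+2)N+o(N),\qquad g(\mathcal A_1\cup\mathcal A_2)\le N+o(N).\tag{7}$$
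These two subcollections have sizes $N$ and at most $2N$.

Give each frequent set a label $j$ such that it lies in a member of $\mathcal A_j$. A frequent set contains at most one $i$-facet for each $i$. So a subcollection with $n_j$ sets of label $j$ covers at most $\sum_{j:\,i\in K_j}n_j+o(N)$ of the $i$-facets.

Take any ordering, and let $n_0,n_1,n_2$ count the labels of its first $N$ sets. This prefix leaves at least $n_2-o(N)$ facets uncovered for each $i\in I_1$, and at least $n_1-o(N)$ for each $i\in I_2$. Its value of $g$ is thus at least $u^2(N-n_0)-o(N)$.

The label counts $n_j'$ of the first $2N$ sets satisfy $n_1'+n_2'\le2N-n_0$. For $j=1,2$ and each $i\in J_j$, this prefix leaves at least $N-n_j'-o(N)$ facets uncovered. Its value of $g$ is thus at least $un_0-o(N)$.

Compare these bounds with (7). If $n_0\le N/2$, the prefix of length $N$ is worse than the optimum by a factor of at least $u^2/(4u+4)-o(1)$. Otherwise, the prefix of length $2N$ is worse by a factor of at least $u/2-o(1)$. Both exceed $c$ when first $u$ and then $s$ are large enough. □

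Lemma 2 of [1] states the factor $e/(e-1)$ for the loss itself, under a hypothesis that the greedy ordering satisfies for the average error. Theorem 6 shows that this conclusion does not hold. The recursion in that lemma gives only that the greedy loss exceeds the optimum by at most a $1/e$ fraction of the best possible decrease. The guarantee of [1] on the decrease of the loss is not affected.

## 6 Conclusions

We have shown that the closed frequent sets of any data set, once mined, can be ordered in polynomial time so that every prefix has maximum error within a constant factor of the optimum. Supermodularity is what avoids the iterated-logarithm barrier of asymmetric $k$-center, and for supermodular collections the best polynomial-time factor for a single size is exactly 3 unless P = NP. For the average error, no ordering has a constant-factor guarantee.

Two constants remain undetermined. For frequent sets and a single size, the best polynomial-time factor lies between 2 and 3. For orderings of supermodular collections it lies between 3 and 12. We have not evaluated the algorithms experimentally, and for large collections it would be useful to avoid solving linear programs.
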